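# Integrated empirical processes in several variables and root-$n$ estimation of Kantorovich and Zolotarev metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the distance between two laws with bounded densities on a bounded convex domain of $\mathbb R^d$, including dimensions in which the test functions are not a Donsker class. Let $w$ be the difference of the densities. In the plane, the empirical Kantorovich distance is asymptotically normal around the true distance, at rate $\sqrt n$, whenever $w$ is Hölder continuous and $|\{|w|<\varepsilon\}|=o(|\log\varepsilon|^{-1/2})$. Here $o$ cannot be replaced by $O$. A version on the whole plane covers any two distinct nondegenerate normal laws. For $d\ge3$, if $w$ is Lipschitz and $|\{|w|<\varepsilon\}|=O(\varepsilon)$, the bias is $O(n^{-3/(2d)})$, and this order is attained. If moreover $w\in C^s$ with $s>d-3$, a corrected estimator is asymptotically normal at rate $\sqrt n$. For the Zolotarev metric with $r$ derivatives in $L^p$, $1<p<\infty$, we prove a normal limit for all distinct laws with matching moments when $d<r\min\{2p,p/(p-1)\}$.

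*Keywords:* central limit theorem; integrated empirical process; needle decomposition; transport density; Wasserstein distance; Zolotarev metric

## 1. Introduction

A confidence interval for the distance between two distributions requires a limit theorem centered at that distance. On the line, the Kantorovich and Zolotarev metrics are $L^p$ norms of iterated integrals. Such theorems then follow from the weak convergence of the empirical process (del Barrio *et al.* [7]) or of its integrals (Cárcamo [5]). In several variables, weak convergence is soon lost. The goal of this paper is to show that the limit theorem for the distance survives when the two laws are suitably different.

Unless noted otherwise, $\Omega\subset\mathbb R^d$ is bounded, open and convex, and $d\ge2$. The laws $P,Q$ on $\Omega$ have densities $\rho_P,\rho_Q\le M$, and $w:=\rho_P-\rho_Q$. We write $P_n,Q_n$ for the empirical measures of independent samples $X_1,\dots,X_n$ from $P$ and $Y_1,\dots,Y_n$ from $Q$. The Lebesgue measure of a set $A$ is $|A|$.

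For an integer $r\ge1$ and $1\le p<\infty$ with conjugate $p'$, the *Zolotarev metric* is
$$\zeta=\zeta_{r,p}(P,Q):=\sup\Big\{\int f\,\mathrm d(P-Q):\ \|D^rf\|_{L^{p'}(\mathbb R^d)}\le1\Big\}.$$
Tensors carry the Euclidean norm, and our index $r$ corresponds to $r-1$ in [5]. We always assume that $P$ and $Q$ have the same moments up to order $r-1$, which is necessary for $\zeta<\infty$. The case $r=p=1$ is the *Kantorovich metric* $W_1$. Let $\hat\zeta_n$ be the plug-in estimator defined in Section 2; for $r=p=1$ it is $W_1(P_n,Q_n)$. We ask when
$$\sqrt n(\hat\zeta_n-\zeta)\to_{\mathrm d}N(0,v^2),\qquad v^2:=\operatorname{Var}u(X_1)+\operatorname{Var}u(Y_1),\tag{1}$$
where $u$ is an optimal test function, normalized as in Section 2.

For $W_1$, the usual bounds point to a negative answer. If $P=Q$ is uniform, the error has order $\sqrt{\log n/n}$ in the plane (Ajtai *et al.* [1]) and $n^{-1/d}$ for $d\ge3$ (Dudley [9]). For $d\ge3$, no estimator improves the worst-case rate by more than logarithms (Niles-Weed and Rigollet [19]). For $C^s$ densities, the minimax rate is $n^{-(s+1)/(2s+d)}$ up to logarithms (Liang [15]), which is still slower than $n^{-1/2}$.

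Limit laws centered at the true transport cost are known on finite spaces (Sommerfeld and Munk [21]) and under Donsker conditions, which include semiconcave costs in dimension at most three (Hundrieser *et al.* [12]). Smooth costs also give faster rates (Chizat *et al.* [6], Manole and Niles-Weed [18]). The Euclidean cost has this regularity only when the supports are separated. The results in Manole *et al.* [17], Kono [14] and Xu [22] mainly concern the quadratic cost. To our knowledge, (1) has not been established for $W_1$ between overlapping densities in any dimension $d\ge2$.

We prove the following.

1. *The plane* (Theorem 4(a)). For $W_1$, (1) holds if $w$ is Hölder continuous and $|\{|w|<\varepsilon\}|=o(|\log\varepsilon|^{-1/2})$. It also holds for any two distinct nondegenerate normal laws on $\mathbb R^2$.
2. *Higher dimensions* (Theorem 4(b),(c)). If $w$ is Lipschitz and $|\{|w|<\varepsilon\}|=O(\varepsilon)$, the bias of $W_1(P_n,Q_n)$ is $O(n^{-3/(2d)})$. The rate is therefore parametric for $d=3$. In that dimension, (1) holds when the likelihood ratio is log-concave and satisfies mild regularity conditions.
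3. *A corrected estimator* (Theorem 5). If $w$ is as in the first sentence of item 2 and $w\in C^s$ with $s>d-3$, then $W_1$ has an estimator with the limit (1).
4. *Zolotarev metrics* (Theorems 1 and 2). For $1<p<\infty$, (1) holds whenever $P\ne Q$ and $d<r\min\{2p,p'\}$. For $p=1$ and $w\ne0$ a.e., the estimator is asymptotically normal around its mean for all $r$ and $d$.

Proposition 1 shows that the logarithmic condition in item 1 and the rate in item 2 are sharp. The results for $W_1$ just listed make no assumption on the optimal transport itself.

As in [5], we view the estimator as the norm of a deterministic primitive of $P-Q$ perturbed by an integrated empirical process. For $p=1$, the perturbation contributes to the bias only at second order wherever the primitive is not small. For $W_1$, the size of the primitive is the transport density. The two main steps are a lower bound for this density in terms of $w$ (Lemma 8), and an inequality showing that it absorbs the singularities at the sample points (Lemma 7).

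Section 2 collects the tools, and Section 3 treats Zolotarev metrics. Section 4 studies the transport density. Section 5 contains the main results on $W_1$, and Section 6 closes with some remarks.

## 2. Definitions and auxiliary results

The letters $c,C$ denote positive constants that do not depend on $n$, on scale parameters or on test functions. Bounds involving $n$ are meant for large $n$.

Fix a smooth probability density $\varphi_0$ supported in a ball in $\Omega$. Let $\Pi f$ be the Taylor polynomial of $f$ of degree $r-1$, with its base point averaged against $\varphi_0$. The following is Sobolev's integral representation (Brenner and Scott [3], Sections 4.1–4.2).

**Lemma 1.** *There is a tensor-valued kernel $K$ on $\Omega\times\Omega$, with $|K(x,y)|\le C|x-y|^{r-d}$, such that*
$$f(y)-\Pi f(y)=\int_\Omega K(x,y)\cdot D^rf(x)\,\mathrm dx$$
*for $f\in W^{r,p'}(\Omega)$ with $rp'>d$. If $\varphi_0$ is a rescaled standard bump, $C$ depends only on $r$, $d$ and the ratio of $\operatorname{diam}\Omega$ to the radius of the ball.*

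Sample moments do not match, so the test functions have to be normalized. We set
$$\mathcal F:=\{f:\|D^rf\|_{p'}\le1,\ \Pi f=0\},\qquad \hat\zeta_n:=\sup_{f\in\mathcal F}\int f\,\mathrm d(P_n-Q_n).$$
The normalization does not change $\zeta$, and for $r=1$ it does not change $\hat\zeta_n$. By weak compactness, $\zeta$ is attained at some $u\in\mathcal F$. Put
$$\mu_n:=P_n-P-Q_n+Q,\qquad \Delta(f):=\int(u-f)w\,\mathrm dx\ge0\quad(f\in\mathcal F).$$
Then
$$\hat\zeta_n-\zeta=\int u\,\mathrm d\mu_n+R_n,\qquad R_n:=\sup_{f\in\mathcal F}\Big\{\int(f-u)\,\mathrm d\mu_n-\Delta(f)\Big\}\ge0.\tag{2}$$
Thus $\mathrm ER_n$ is the bias of the estimator, and **(1) holds whenever $\mathrm ER_n=o(n^{-1/2})$.**

The *integrated empirical process* is $\sqrt n\,V_n$, where
$$V_n(x):=\int K(x,y)\,\mathrm d\mu_n(y),\quad x\in\Omega,$$
and $V_n:=0$ outside $\Omega$. If $rp'>d$, Lemma 1 gives $\int f\,\mathrm d\mu_n=\int D^rf\cdot V_n$ for $f\in\mathcal F$. Let
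$$\varepsilon_n:=\begin{cases}n^{-1/2},&d<2r,\\ \sqrt{\log n/n},&d=2r,\\ n^{-r/d},&d>2r,\end{cases}\qquad\qquad h:=n^{-1/d}.$$

**Lemma 2.** *If $a\ge1$ and $a(d-r)<d$, then $\sup_x\mathrm E|V_n(x)|^a\le C\varepsilon_n^a$.*

**Proof.** If $d<2r$, the summands have bounded moments of order $\max\{a,2\}$, and Rosenthal's inequality applies. Otherwise $a<2$, and we split the kernel at $|x-y|=h$. The outer part contributes a second moment of at most $Cn^{-1}\int_h^Ct^{2r-d-1}\,\mathrm dt\le C\varepsilon_n^2$. By the von Bahr–Esseen inequality, the inner part contributes an $a$th moment of at most $Cn^{1-a}h^{d-a(d-r)}=Ch^{ar}$. □

For $r=p=1$, we also consider the *whole-plane setting*
$$d=2,\qquad\Omega=\mathbb R^2,\qquad\rho_P(x)+\rho_Q(x)\le M(1+|x|)^{-13}.\tag{W}$$
In both settings, $\omega$ denotes the measure $(1+|x|)^{-4}\,\mathrm dx$ on $\Omega$. For bounded $\Omega$, it is comparable to Lebesgue measure.

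For small $b$, partition $\Omega$ into convex cells of diameter at most $Cb$, each containing a ball of radius $b/2$. The Voronoi cells of a maximal $b$-separated subset of $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge b\}$ have these properties. Let $A_b$ be the $L^2$ projection onto piecewise polynomials of a fixed degree. By equivalence of norms on polynomials, its kernel is bounded by $Cb^{-d}$. Hence $A_b$ acts on measures, and it preserves the mass of each cell.

**Lemma 3.** *Let $r=1$, with $\Omega$ bounded or under* (W). *There is a random vector field $V_{n,b}$ such that $\int g\,A_b\mu_n=\int\nabla g\cdot V_{n,b}$ for all Lipschitz $g$, and*
$$\mathrm E|V_{n,b}(x)|^2\le\begin{cases}Cn^{-1}b^{2-d},&d\ge3,\\ Cn^{-1}\log(1/b)\,(1+|x|)^{-8},&d=2.\end{cases}$$

**Proof.** Take $V_{n,b}(x)=\int K(x,y)A_b\mu_n(y)\,\mathrm dy$. For bounded $\Omega$, an observation at $z$ contributes a vector of norm at most $Cn^{-1}(b+|x-z|)^{1-d}$. The bound follows by independence.

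Under (W), take $\varphi_0$ supported in the unit disc. Integrating $\nabla g$ along segments gives the identity of Lemma 1 with
$$K(x,y)=(y-x)\int_0^1\varphi_0\big(y+(x-y)/t\big)\,t^{-3}\,\mathrm dt.$$
This kernel vanishes for $|x|>\max\{1,|y|\}$ and is bounded by $C(1+|y|)^2/|x-y|$. Therefore
$$n\,\mathrm E|V_{n,b}(x)|^2\le C(1+|x|)^{-8}\int\frac{\mathrm dz}{(b+|x-z|)^2(1+|z|)},$$
and the last integral is at most $C\log(1/b)$. □

We finally recall the decomposition of Lebesgue measure along transport rays. It originates in Evans and Gangbo [10] and Caffarelli *et al.* [4]. We use the form in Klartag [13], Theorems 1.4 and 1.5.

**Lemma 4.** *Let $r=p=1$. There are disjoint open segments in $\Omega$, called needles, and a measure $\nu$ on the set of needles, with the following properties. Parametrize a needle by arclength, $\gamma:(0,\ell)\to\Omega$.*

(i) *For a suitable orientation, $(u\circ\gamma)'=-1$. Outside the union $S$ of the needles, $w=0$ a.e.*

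(ii) *Almost every needle carries a positive function $J$, with $J^{1/(d-1)}$ concave, such that*
$$\int_S\phi\,\mathrm dx=\iint_0^\ell\phi(\gamma(s))J(s)\,\mathrm ds\,\mathrm d\nu$$
*for all measurable $\phi\ge0$.*

(iii) *On almost every needle, $F(s):=\int_0^s(w\circ\gamma)J$ satisfies $F\ge0$ and $F(\ell)=0$.*

The sign in (iii) holds because an optimal plan from $w_+$ to $w_-$ moves mass within needles, towards smaller values of $u$. Thus $w$ has nonnegative integral over the part of any measurable family of needles on which $u$ exceeds a given level.

Lemma 4 also holds under (W), where needles may be unbounded. In that case, $s$ and $\ell-s$ below are to be read as the distances to the two ends, possibly infinite.

## 3. Estimating Zolotarev metrics

We call $H\in L^p(\mathbb R^d)$ an *optimal primitive* of $P-Q$ if $\|H\|_p=\zeta$ and $\int H\cdot D^rf=\int fw$ for all $f\in\mathcal F$. It plays the role of the function $H_r$ in [5]. If $H$ exists and $rp'>d$, then $\hat\zeta_n\le\|H+V_n\|_p$, so that
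$$R_n\le\|H+V_n\|_p-\|H\|_p-\int D^ru\cdot V_n.\tag{3}$$

### 3.1. The case $1<p<\infty$

**Theorem 1.** *Let $1<p<\infty$ and $P\ne Q$. If $d<rp'$, then $\mathrm ER_n\le C\varepsilon_n^{\min\{p,2\}}$. In particular,* (1) *holds if $d<r\min\{2p,p'\}$.*

**Proof.** By the Hahn–Banach theorem, there is an optimal primitive $H\ne0$, and $D^ru$ is its norming functional. The right-hand side of (3) remains nonnegative when $V_n$ is replaced by $-V_n$. Adding the two expressions gives
$$R_n\le\|H+V_n\|_p+\|H-V_n\|_p-2\|H\|_p\le C\|V_n\|_p^{\min\{p,2\}}.$$
The last step is the uniform smoothness of $L^p$ (Lindenstrauss and Tzafriri [16], Section 1.e). The condition $d<rp'$ is equivalent to $p(d-r)<d$, so Lemma 2 applies with $a=p$. □

**Remark 1.** For $d\ge rp'$, point evaluations are unbounded on $\mathcal F$, and $\hat\zeta_n=\infty$ a.s. If $p\ge3/2$, then $p'\le2p$. For these $p$ and $P\ne Q$, the estimator is thus asymptotically normal in every dimension in which it is finite.

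### 3.2. The case $p=1$

The norm is no longer smooth, and we first need uniqueness of $u$. It follows from an eikonal equation, which is classical for $r=1$.

**Lemma 5.** *Let $p=1$ and $w\ne0$ a.e. in $\Omega$. Then $|D^ru|=1$ a.e. in $\Omega$, and $u$ is unique on $\Omega$. If $f_k\in\mathcal F$ and $\Delta(f_k)\to0$, then $f_k\to u$ uniformly on $\Omega$ and $D^rf_k\to D^ru$ in $L^2(\Omega)$.*

**Proof.** Extend $D^rf\mapsto\int fw$ to a functional $\Lambda$ of norm $\zeta$ on the bounded tensor fields. For $0\le\chi\le1$, let $m(\chi):=\sup\{\Lambda(N):|N|\le\chi\}$. We have
$$m(\chi)+m(1-\chi)\le\zeta=\Lambda(\chi D^ru)+\Lambda((1-\chi)D^ru),$$
and therefore $\Lambda(\chi D^ru)=m(\chi)$.

Almost every $x\in\Omega$ is a Lebesgue point of $w$ with $w(x)\ne0$ at which $D^{r-1}u$ has a symmetric derivative $N_0$. Fix such a point, and write $m_t:=m(I_{B(x,t)})$. Let $\chi$ be a rescaled smooth cutoff, equal to $1$ on $B(x,t)$ and supported in $B(x,2t)$. Testing $\Lambda$ with $D^r(t^r\chi)$ gives
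$$m_{2t}\ge ct^{r+d}\quad\text{for small }t.\tag{4}$$

Let $g$ be $u$ minus its Taylor polynomial of degree $r$ at $x$. On $B(x,2t)$ we have $|D^jg|=o(t^{r-j})$ for $j<r$. By Leibniz's rule and (4),
$$\Lambda(\chi D^rg)=\int\chi gw+o(m_{2t})=o(m_{2t}).$$
Hence $m(\chi)=\Lambda(\chi N_0)+o(m_{2t})\le|N_0|\,m(\chi)+o(m_{2t})$. If $|N_0|<1$, then $m_t=o(m_{2t})$. This forces $m_t$ to decay faster than any power of $t$, contradicting (4).

Applying this conclusion to the average of two maximizers shows that their $r$th derivatives agree a.e. in $\Omega$. The normalization then gives uniqueness. By compactness of $\mathcal F$, we get $f_k\to u$ uniformly on $\Omega$, and $D^rf_k\to D^ru$ weakly in $L^2(\Omega)$. The convergence is strong because $|D^rf_k|\le1=|D^ru|$. □

**Theorem 2.** *Let $p=1$.*

(a) *If $w\ne0$ a.e. in $\Omega$, then, for all $r$ and $d$,*
$$\sqrt n(\hat\zeta_n-\mathrm E\hat\zeta_n)\to_{\mathrm d}N(0,v^2)\qquad\text{and}\qquad\mathrm ER_n=o(\varepsilon_n).$$
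*In particular,* (1) *holds for $d<2r$.*

(b) *Let $2r\le d<3r$, and suppose there is an optimal primitive $H\in L^1$. As $t\to0$, assume that $|\{x\in\Omega:|H(x)|<t\}|$ is $o(|\log t|^{-1/2})$ if $d=2r$, and $o(t^{d/(2r)-1})$ if $d>2r$. Then* (1) *holds.*

**Proof.** (a) Let $u_n\in\mathcal F$ be a measurable choice of empirical maximizer. Then $\Delta(u_n)\le2\|V_n\|_1\to0$ in probability, so the two convergences in Lemma 5 hold in probability. Since
$$R_n\le\int D^r(u_n-u)\cdot V_n\qquad\text{and}\qquad|D^r(u_n-u)|\le2,$$
Hölder's inequality and Lemma 2 with some $a>1$ give $\mathrm ER_n=o(\varepsilon_n)$.

For the fluctuations, we use the linearization of del Barrio and Loubes [8]. Replacing one observation lowers $R_n$ by at most $2n^{-1}\sup_\Omega|u_n-u|$. By the Efron–Stein inequality,
$$n\operatorname{Var}R_n\le8\,\mathrm E\sup_\Omega|u_n-u|^2\to0,$$
and the limit follows from (2).

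(b) Optimality gives $H\cdot D^ru=|H|$ a.e. The integrand in (3) is therefore at most $\min\{2|V_n|,|V_n|^2/(2|H|)\}$. As $d<3r$, we can choose $a$ with $d/(2r)<a<d/(d-r)\le2$. Lemma 2 yields
$$\mathrm ER_n\le C\int_\Omega\min\{\varepsilon_n,\varepsilon_n^a|H|^{1-a}\}\,\mathrm dx\le C\varepsilon_n\int_1^\infty\big|\Omega\cap\{|H|<\varepsilon_ny\}\big|\,y^{-a}\,\mathrm dy.$$
For $d>2r$, this is $o(\varepsilon_n^{d/(2r)})=o(n^{-1/2})$ by dominated convergence. For $d=2r$, split the last integral at $y=\varepsilon_n^{-1/2}$. □

## 4. The transport density

From now on $r=p=1$. Lemmas 6–8 hold both for bounded $\Omega$ and under (W). We identify functions on a needle with functions of $s$.

The *transport density* is $\sigma:=F/J$ on $S$, and $\sigma:=0$ elsewhere. Let $f$ be $1$-Lipschitz and $g:=f-u$. Along each needle, $g$ is nondecreasing, and almost everywhere in $S$,
$$g'=1-\nabla f\cdot\nabla u\ge\tfrac12|\nabla g|^2.$$
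Integrating by parts on each needle gives
$$\Delta(f)=\iint g'F\,\mathrm ds\,\mathrm d\nu\ge\frac12\int\sigma|\nabla g|^2\,\mathrm dx.\tag{5}$$

Bounding a transport cost by a vector field with prescribed divergence is a standard device in random matching (see Ambrosio *et al.* [2]). Here the bound becomes quadratic where $\sigma$ is large.

**Lemma 6.** *For every integrable vector field $V$ on $\Omega$,*
$$\int\nabla g\cdot V\le\frac12\Delta(f)+2\int\min\{|V|,|V|^2/\sigma\}.$$

**Proof.** Where $|V|\ge\sigma$, use $|\nabla g|\le2$. Elsewhere, use $\nabla g\cdot V\le\sigma|\nabla g|^2/4+|V|^2/\sigma$ and (5). □

Applied directly to $V_n$, this lemma loses too much near the sample points when $d\ge3$. The next lemma avoids the loss. It is motivated by the book-shifting phenomenon (see Gangbo and McCann [11]): mass common to $P$ and $Q$ can be moved along a ray at no extra cost. Over the length of such a move, the Euclidean cost is smooth.

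Write $e(s):=\min\{s,\ell-s\}$. Concavity of $J^{1/(d-1)}$ gives $J(s')\ge2^{1-d}J(s)$ whenever $s'$ is at most halfway from $s$ to an end. Consequently,
$$J(s)\le2^{d-1}J(s')\ \ \text{if }s\le s'\le\ell/2,\qquad 2^{1-d}\le\frac{J(s')}{J(s)}\le2^{d-1}\ \ \text{if }|s'-s|\le\frac{e(s)}2.\tag{6}$$
The first inequality has a symmetric version at the other end.

**Lemma 7.** *Let $\pi$ be a finite measure on $\Omega\times\Omega$, concentrated on $\{|x-y|\le\delta\}$, whose first marginal has density $\varrho$. There is $C=C(d,M)$ such that, for every $1$-Lipschitz $f$,*
$$\int|g(x)-g(y)|\,\mathrm d\pi\le\frac18\Delta(f)+C\int\varrho(1+\varrho)^2\min\{\delta,\delta^2/\sigma\}\,\mathrm dx.$$

**Proof.** Integrating $wJ$ from the nearer end and using (6), we get $\sigma(s)\le2^{d-1}Me(s)$. Thus $t_0(s):=\sigma(s)/(2^dM)\le e(s)/2$. If $|s'-s|\le t_0(s)$, then (6) gives $|F(s')-F(s)|\le F(s)/2$, and so
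$$J(s)\le2^{d-1}J(s'),\qquad t_0(s)\le\sigma(s')/M.\tag{7}$$

Let $\kappa\in(0,1]$ be a constant to be chosen. For $x=\gamma(s)$ with $\sigma(x)>0$, put
$$t=t(s):=\frac{\kappa\,t_0(s)}{(1+\varrho(x))^2},\qquad x^\pm:=\gamma(s\pm t),\qquad D(x):=g(x^+)-g(x^-).$$
Set $D:=0$ where $\sigma=0$.

Let $|y-x|\le\delta$. Since $u(x^-)-u(x^+)=2t$ and both $f$ and $u$ are $1$-Lipschitz, each of $g(y)-g(x^+)$ and $g(x^-)-g(y)$ is at most
$$|y-x^-|+|y-x^+|-2t\le2\sqrt{t^2+\delta^2}-2t\le\delta^2/t.$$
Also $g(x^-)\le g(x)\le g(x^+)$, and $g$ is $2$-Lipschitz. Hence
$$|g(x)-g(y)|\le D(x)+\min\{2\delta,\delta^2/t\},$$
which remains true, with $t=0$, where $\sigma=0$. The minimum gives the last term in the statement.

It remains to bound $\int\varrho D$. By Fubini's theorem,
$$\int\varrho D\,\mathrm dx=\iint g'(s')\Big[\int_{\{s:\,|s-s'|\le t(s)\}}\varrho(s)J(s)\,\mathrm ds\Big]\mathrm ds'\,\mathrm d\nu.$$
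Put $T:=\kappa\sigma(s')/M$. In the inner integral, (7) and the definition of $t$ imply $|s-s'|\le T$ and $\varrho(s)\le(T/|s-s'|)^{1/2}$. The bracket is therefore at most
$$2^{d+1}TJ(s')=2^{d+1}\kappa F(s')/M.$$
By (5), the choice $\kappa=\min\{1,2^{-d-4}M\}$ gives $\int\varrho D\le\Delta(f)/8$. □

We next show that $\sigma$ is rarely small. Let $A(t):=\omega\{\sigma<t\}$.

**Lemma 8.** *Suppose that $|w(x)-w(y)|\le L|x-y|^\alpha$ on $\Omega$, with $0<\alpha\le1$. Then*
$$A(t)\le C\int\psi_t\,\mathrm d\omega,\qquad\psi_t:=\min\{1,t|w|^{-1-1/\alpha}\},\quad t>0.$$

**Proof.** Put $\lambda(x):=(|w(x)|/(2L))^{1/\alpha}$. Within distance $\lambda(x)$ of $x$, the function $w$ stays between $w(x)/2$ and $3w(x)/2$. Let $E:=\{|w|\lambda\le C_1t\}$, where $C_1$ is a large constant. Since $\psi_t\ge c$ on $E$, we only need to consider points of $\{\sigma<t\}\setminus E$. Almost all of them lie on needles.

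Let $x=\gamma(s)$ be such a point with $w(x)>0$. The case $w(x)<0$ is symmetric, using the other end. Put $a:=\min\{s,\lambda(x)\}$. Since $F(s-a/2)\ge0$,
$$F(s)\ge\int_{s-a/2}^swJ\ge2^{-d-1}a\,w(x)J(s).$$
Thus $a\,w(x)<2^{d+1}t$. As $x\notin E$, it follows that $a=s<\lambda(x)$.

Let $w_0,\lambda_0$ be the values of $w,\lambda$ at the initial end of the needle. They are comparable to $w(x),\lambda(x)$. For large $C_1$, we obtain
$$s\le a_0:=2^{d+2}t/w_0\le\lambda_0/4.$$
Moreover $\ell\ge\lambda_0$, since otherwise $w$ would be positive on the whole needle, contradicting $F(\ell)=0$. By (6),
$$\int_0^{a_0}J\le C\frac{a_0}{\lambda_0}\int_{\lambda_0/4}^{\lambda_0/2}J\le C\int_{\lambda_0/4}^{\lambda_0/2}\psi_tJ.$$

We have shown that, on almost every needle,
$$\int_{\{\sigma<t\}}J\le C\int_{Z_t}\psi_tJ.\tag{8}$$
Here $Z_t$ is the union of $\{\sigma<t\}$ and at most two intervals, which do not depend on $t$ and on which $|w|$ is bounded away from zero. The points compared are within distance $\lambda_0\le C$, so the weight $(1+|x|)^{-4}$ can be inserted on both sides. Integration with respect to $\nu$ finishes the proof. □

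For densities that cross transversally, Lemma 8 gives $A(t)=O(\sqrt t)$. In dimension three we shall need $o(\sqrt t)$. This holds under the following condition.

**(LC)** $\Omega$ is bounded and $P\ne Q$. The densities are Lipschitz and bounded away from zero on $\Omega$. The function $\log(\rho_P/\rho_Q)$ is the restriction of a concave $\phi\in C^1(\mathbb R^d)$, and $\{\phi=0\}\cap\partial\Omega$ has zero surface measure.

**Lemma 9.** *Under* (LC), *$A(t)=o(\sqrt t)$ as $t\to0$.*

**Proof.** Write $w=\theta\phi$, with $\theta$ continuous and positive on $\bar\Omega$. Since $\phi$ is concave and takes both signs, $\nabla\phi\ne0$ on $\{\phi=0\}$. Take $\alpha=1$ in the definition of $\psi_t$. By the coarea formula, for either sign,
$$t^{-1/2}\int_{\{\pm w>0\}}\psi_t\,\mathrm dx\to2a,\qquad a:=\int_{\Omega\cap\{\phi=0\}}\frac{\mathrm d\mathcal H^{d-1}}{\theta|\nabla\phi|}.\tag{9}$$

On almost every needle, concavity and Lemma 4(iii) show that $\phi$ changes sign exactly once, from positive to negative, at some point $s_0$. There $\sigma(s_0)>0$ and $\kappa:=-\phi'(s_0)>0$. Also $\phi(s)\le\kappa(s_0-s)$ for all $s$. Put $k:=J(s_0)/(\kappa\theta(s_0))$. The contribution to $t^{-1/2}\int\psi_tJ$ of a small one-sided neighbourhood of $s_0$ tends to $2k$. By Fatou's lemma and (9), $k$ is $\nu$-integrable.

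We claim that $\ell\le Cs_0$. If $s_0<\ell/8$, let $j$ be the minimum of $J$ on $[\ell/4,\ell/2]$. Then $F(\ell)=0$ and (6) give
$$c\kappa\ell^2j\le\int_{s_0}^\ell|w|J=\int_0^{s_0}wJ\le C\kappa s_0^2j,$$
which proves the claim. By concavity, $J(s)\le(s/s_0)^{d-1}J(s_0)\le CJ(s_0)$ for $s>s_0$. Hence $t^{-1/2}\int_{s_0}^\ell\psi_tJ$ is at most $Ck$ and tends to $2k$. Dominated convergence and (9) now give $\int k\,\mathrm d\nu=a$.

On a given needle, the set $Z_t$ in (8) misses a fixed neighbourhood of $s_0$ for all small $t$. By Fatou's lemma,
$$\liminf_{t\to0}\,t^{-1/2}\iint_{Z_t^c}\psi_tJ\,\mathrm ds\,\mathrm d\nu\ge4a.$$
By (9), the integral over entire needles, divided by $\sqrt t$, tends to $4a$. The part over $Z_t$ is therefore $o(\sqrt t)$, and (8) concludes the proof. □

## 5. Estimating the Kantorovich metric

Put
$$\Phi(\varepsilon):=\int\min\{\varepsilon,\varepsilon^2/\sigma\}\,\mathrm d\omega=\varepsilon\int_1^\infty A(\varepsilon y)\,y^{-2}\,\mathrm dy.\tag{10}$$

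### 5.1. The plug-in estimator

**Theorem 3.** *For bounded $\Omega$, and also under* (W),
$$0\le\mathrm EW_1(P_n,Q_n)-W_1(P,Q)=\mathrm ER_n\le C\,\Phi(\varepsilon_n).$$

**Proof.** Use the projection $A_h$ of degree zero, with $h=n^{-1/d}\le\varepsilon_n$. Then
$$\mu_n=A_h\mu_n+(P_n-A_hP_n)-(P-A_hP)-(Q_n-A_hQ_n)+(Q-A_hQ).$$
Bound the integral of $g=f-u$ against the first term by Lemmas 3 and 6. For each of the other four terms, couple the averaged measure with the original one inside the cells, and apply Lemma 7 with $\delta=Ch$. The multiples of $\Delta(f)$ add up to $\frac12+4\cdot\frac18=1$, so they cancel in (2). We obtain
$$R_n\le2\int\min\Big\{|V_{n,h}|,\frac{|V_{n,h}|^2}{\sigma}\Big\}+C\sum_\varrho\int\varrho(1+\varrho)^2\min\Big\{h,\frac{h^2}\sigma\Big\},$$
where $\varrho$ runs over the densities of $A_hP_n$, $A_hP$, $A_hQ_n$ and $A_hQ$.

By Lemma 3, the first term has expectation at most $C\Phi(\varepsilon_n)$. Each cell has volume comparable to $1/n$, so its sample counts are binomial with bounded mean. Hence $\mathrm E[\varrho(x)(1+\varrho(x))^2]\le C\,\mathrm E\varrho(x)\le C(1+|x|)^{-4}$, which bounds the second term. □

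We can now state the main result. Its hypotheses involve only the densities. For $0<\beta\le1$, consider the margin condition
$$|\{x\in\Omega:|w(x)|<\varepsilon\}|\le C\varepsilon^\beta,\qquad\varepsilon>0.\tag{11}$$
For bounded $\Omega$, it holds with $\beta=1$ if $w$ is $C^1$ on a neighbourhood of $\bar\Omega$ and $\nabla w\ne0$ at its zeros.

**Theorem 4.** (a) *Let $d=2$, with $\Omega$ bounded or under* (W). *If $w$ is Hölder continuous on $\Omega$ and*
$$\omega\{|w|<\varepsilon\}=o(|\log\varepsilon|^{-1/2})\quad\text{as }\varepsilon\to0,\tag{12}$$
*then*
$$\sqrt n\big(W_1(P_n,Q_n)-W_1(P,Q)\big)\to_{\mathrm d}N(0,v^2).\tag{13}$$

(b) *Let $d\ge3$ and let $\Omega$ be bounded. If $w$ is Lipschitz and satisfies* (11), *then*
$$\mathrm ER_n\le Cn^{-(1+\beta/2)/d}.$$
*In particular, $\mathrm E|W_1(P_n,Q_n)-W_1(P,Q)|\le Cn^{-1/2}$ when $d=3$ and $\beta=1$.*

(c) *If $d=3$ and* (LC) *holds, then* (13) *holds.*

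**Proof.** (a) Split the integral in Lemma 8 at $|w|=t^{\alpha/(2\alpha+2)}$. This gives
$$A(t)\le C\omega\{|w|<t^{\alpha/(2\alpha+2)}\}+C\sqrt t=o(|\log t|^{-1/2}).$$
Since $\varepsilon_n=\sqrt{\log n/n}$, we get
$$\Phi(\varepsilon_n)\le\varepsilon_nA(\sqrt{\varepsilon_n})+C\varepsilon_n^{3/2}=o(n^{-1/2}).$$
Apply Theorem 3 and (2). Under (W), $v^2$ is finite because $u$ is Lipschitz.

(b) Lemma 8 and (11) give $A(t)\le Ct^{\beta/2}$. By (10),
$$\Phi(\varepsilon)\le C\varepsilon^{1+\beta/2}.\tag{14}$$
Apply Theorem 3 with $\varepsilon_n=n^{-1/d}$.

(c) Lemma 9, (10) and dominated convergence give $\Phi(\varepsilon)=o(\varepsilon^{3/2})$. Here $\varepsilon_n^{3/2}=n^{-1/2}$. □

**Corollary 1.** *The limit* (13) *holds for any two distinct nondegenerate normal laws on $\mathbb R^2$.*

**Proof.** Condition (W) holds, and $w$ is Lipschitz. We have $w=\rho_Q(e^\phi-1)$, where $\phi$ is a nonconstant polynomial of degree at most two. Let $R=c|\log\varepsilon|^{1/2}$. For small $c$ and $\varepsilon$, we have $\rho_Q\ge\sqrt\varepsilon$ on the disc of radius $R$. There, $|w|<\varepsilon$ implies $|\phi|<2\sqrt\varepsilon$, which defines a set of area $O(R\varepsilon^{1/4})$. The exterior of the disc has $\omega$-measure $O(1/|\log\varepsilon|)$. Thus (12) holds. □

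The following examples show the limits of Theorem 4.

**Proposition 1.** *There are smooth positive densities on $\Omega=(0,1)^d$ with each of the following properties.*

(a) *$d=2$, condition* (12) *holds with $O$ in place of $o$, and $\mathrm ER_n\ge cn^{-1/2}$.*

(b) *$d\ge3$ is arbitrary,* (11) *holds with $\beta=1$, and $\mathrm ER_n\ge cn^{-3/(2d)}$.*

(c) *$d\ge4$ is arbitrary,* (LC) *holds, and $\mathrm ER_n\ge cn^{-2/d}$.*

*In each case,* (13) *fails.*

**Proof.** Take $\rho_Q=1$ and $\rho_P(x)=1+G'(x_1)$, where $G\ge0$ is smooth, $G(0)=G(1)=0$ and $|G'|\le1/2$. Integration by parts shows that $u=-x_1$, up to a constant.

Let $Z\subset(0,1)$ be an interval. Let $\xi$ be a $1$-Lipschitz function, possibly depending on the samples, that vanishes when $x_1\notin Z$. Then
$$f(x)=-x_1+\tfrac12|Z\cap(0,x_1)|+\tfrac12\xi(x)$$
is $1$-Lipschitz, and (2) gives
$$2\,\mathrm ER_n\ge\mathrm E\int\xi\,\mathrm d(P_n-Q_n)-\int_ZG.\tag{15}$$

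For (b) and (c), take
$$\xi(x)=\min\big\{\operatorname{dist}(x_1,Z^c),\ \min_j|x-Y_j|\big\}.$$
This function vanishes on the second sample. A given ball of radius $ch$ contains no $Y_j$ with probability at least $1/2$. The first term on the right of (15) is therefore at least $c|Z|\min\{|Z|,h\}$.

For (b), let $G(z)=z(1-z)(z-\frac12)^2$. The zeros of $G'$ are simple, so (11) holds with $\beta=1$. Center $Z$ at $1/2$, with length $\eta\sqrt h$. The right-hand side of (15) is at least $(c\eta-\eta^3)h^{3/2}$, and we take $\eta$ small.

For (c), let $G(z)=\eta z(1-z)$ and $Z=(0,h)$. For small $\eta$, (LC) holds and the right-hand side of (15) is at least $(c-\eta)h^2$.

For (a), let $G(z)=\eta(1-z)e^{-1/z^2}$ with $\eta$ small. Then $|\{|w|<\varepsilon\}|=O(|\log\varepsilon|^{-1/2})$. Put $k=\lceil\sqrt{\log n}\rceil$ and $Z=(0,1/k)$. On $Z$, we have $G+|G'|\le Ck^3/n$. Tile $Z\times(0,1)$ by $k$ squares, and in each take the concentric square of side $1/(3k)$. Let $U$ be the union of these inner squares.

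We use the lower bound of [1]: for $N\ge2$ uniform points on the unit square, the expected $W_1$ distance between the empirical and uniform laws is at least $c\sqrt{\log N/N}$. On each inner square, choose a $1$-Lipschitz function $\xi$ with integral zero that maximizes $-\int\xi\,\mathrm dQ_n$ over that square. Conditioning on the counts, we obtain
$$\mathrm E\Big[-\int_U\xi\,\mathrm dQ_n\Big]\ge\frac ck\sqrt{\frac{\log n}n}\ge cn^{-1/2}.$$

Extend $\xi$ to a $C$-Lipschitz function that vanishes on the boundary of each tile and outside the tiles. Then $\|\xi\|_1\le Ck^{-2}$. Let $N_U$ be the number of $Y_j$ in $U$. Given these points, the remaining part of $\int\xi\,\mathrm d(P_n-Q_n)$ has expectation
$$\int\xi w+\Big(1-\frac{1-N_U/n}{1-|U|}\Big)\int\xi.$$
The mean absolute value of this expression is at most $Ck^{-2}(k^3/n+n^{-1/2})=o(n^{-1/2})$. Using $\xi/C$ in (15) proves (a).

In all three examples, $w\ne0$ a.e. and $\liminf\sqrt n\,\mathrm ER_n>0$. Theorem 2(a) then excludes (13). □

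### 5.2. A root-$n$ estimator in higher dimensions

Let $\Omega$ be bounded and $s\ge1$. We write $w\in C^s$ if the derivatives of order $\lceil s\rceil-1$ are Hölder continuous on $\Omega$ with exponent $s-\lceil s\rceil+1$.

We use sample splitting, a standard device in semiparametric estimation (Schick [20]). Take $n$ even and split each sample into halves, with empirical measures $P^{(j)},Q^{(j)}$, $j=1,2$. Let $A_b$ have degree $\lfloor s\rfloor$, with $b=n^{-1/(2s+d)}$. Choose measurably $\hat u_j\in\mathcal F$ maximizing $\int f\hat w_j$, where
$$\hat w_j:=A_b(P^{(j)}-Q^{(j)}).$$
Define
$$T_n:=\frac12\int\hat u_1\,\mathrm d(P^{(2)}-Q^{(2)})+\frac12\int\hat u_2\,\mathrm d(P^{(1)}-Q^{(1)}).$$

**Theorem 5.** *Let $d\ge3$ and let $\Omega$ be bounded. Assume that $w\in C^s$, with $s\ge1$, and that* (11) *holds. Then*
$$\mathrm E|T_n-W_1(P,Q)|\le C\big(n^{-1/2}+n^{-(1+\beta/2)(s+1)/(2s+d)}\big).$$
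*If $\beta(s+1)>d-2$, then*
$$\sqrt n\big(T_n-W_1(P,Q)\big)\to_{\mathrm d}N(0,v^2).$$
*For $\beta=1$, this condition is $s>d-3$.*

**Proof.** The function $A_bw-w$ is bounded by $Cb^s$ and has integral zero on each cell. Applying Lemma 1 on each cell, we get a vector field $B$ with $|B|\le Cb^{s+1}$ and
$$\int g(A_bw-w)=\int\nabla g\cdot B$$
for all Lipschitz $g$. Adding the field in Lemma 3 for a half sample gives $V$ such that
$$\int g(\hat w_j-w)=\int\nabla g\cdot V,\qquad\sup_x\mathrm E|V(x)|^2\le C(b^{2s+2}+n^{-1}b^{2-d})\le Cb^{2s+2}.$$

By the maximality of $\hat u_j$ and Lemma 6,
$$\Delta(\hat u_j)\le\int(\hat u_j-u)(\hat w_j-w)\le\frac12\Delta(\hat u_j)+2\int\min\{|V|,|V|^2/\sigma\}.$$
Using (14), we obtain
$$\mathrm E\Delta(\hat u_j)\le C\Phi(b^{s+1})\le Cb^{(1+\beta/2)(s+1)}.\tag{16}$$
Lemma 5 and bounded convergence then give $\mathrm E\sup_\Omega|\hat u_j-u|^2\to0$.

Put $\mu^{(j)}:=P^{(j)}-P-Q^{(j)}+Q$. We have
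$$T_n-W_1(P,Q)=\int u\,\mathrm d\mu_n+\frac12\sum_{j=1}^2\int(\hat u_j-u)\,\mathrm d\mu^{(3-j)}-\frac12\sum_{j=1}^2\Delta(\hat u_j).$$
Given $\hat u_j$, the $j$th integral in the middle sum is centered, with variance at most $4n^{-1}\sup_\Omega|\hat u_j-u|^2$. That sum is therefore $o(n^{-1/2})$ in $L^2$. The last sum is controlled by (16), which is $o(n^{-1/2})$ when $\beta(s+1)>d-2$. Both assertions follow. □

## 6. Concluding remarks

*Confidence intervals:* Let $p=1$, let $\Omega$ be bounded and let $w\ne0$ a.e. Then $v^2>0$. Otherwise the continuous function $u$ would take at most two values on $\Omega$, contradicting Lemma 5. The empirical maximizers and the functions $\hat u_j$ converge to $u$ uniformly on $\Omega$, in probability. Their sample variances thus give a consistent estimator of $v^2$. On bounded domains, the normal limits in Theorems 4 and 5 therefore yield the usual asymptotic confidence intervals for $W_1(P,Q)$.

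*Questions left open:* For $p=1$, $r\ge2$ and $d\ge2r$, our limit theorem centered at $\zeta$ rests on a hypothesis about the optimal primitive. We have not deduced that hypothesis from conditions on the densities; this would require a higher-order version of Lemma 8. We also do not claim that the smoothness threshold in Theorem 5 is optimal.

## References

[1] Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica* **4** 259–264.

[2] Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* **173** 433–477.

[3] Brenner, S.C. and Scott, L.R. (2008). *The Mathematical Theory of Finite Element Methods*, 3rd ed. New York: Springer.

[4] Caffarelli, L.A., Feldman, M. and McCann, R.J. (2002). Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *J. Amer. Math. Soc.* **15** 1–26.

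[5] Cárcamo, J. (2017). Integrated empirical processes in $L^p$ with applications to estimate probability metrics. *Bernoulli* **23** 3412–3436.

[6] Chizat, L., Roussillon, P., Léger, F., Vialard, F.-X. and Peyré, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. *Adv. Neural Inf. Process. Syst.* **33**.

[7] del Barrio, E., Giné, E. and Matrán, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* **27** 1009–1071.

[8] del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.* **47** 926–951.

[9] Dudley, R.M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* **40** 40–50.

[10] Evans, L.C. and Gangbo, W. (1999). Differential equations methods for the Monge–Kantorovich mass transfer problem. *Mem. Amer. Math. Soc.* **137**, no. 653.

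[11] Gangbo, W. and McCann, R.J. (1996). The geometry of optimal transportation. *Acta Math.* **177** 113–161.

[12] Hundrieser, S., Klatt, M., Munk, A. and Staudt, T. (2024). A unifying approach to distributional limits for empirical optimal transport. *Bernoulli* **30** 2846–2877.

[13] Klartag, B. (2017). Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.* **249**, no. 1180.

[14] Kono, H. (2026). Central limit theorems for optimal transport functionals. arXiv:2610.27857.

[15] Liang, T. (2019). On the minimax optimality of estimating the Wasserstein metric. arXiv:1908.10324.

[16] Lindenstrauss, J. and Tzafriri, L. (1979). *Classical Banach Spaces II*. Berlin: Springer.

[17] Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.* **52** 966–998.

[18] Manole, T. and Niles-Weed, J. (2024). Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.* **34** 1108–1135.

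[19] Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* **28** 2663–2688.

[20] Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14** 1139–1151.

[21] Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. *J. R. Stat. Soc. Ser. B* **80** 219–238.

[22] Xu, Y. (2026). Random matching between distinct distributions in two dimensions. arXiv:2610.40509.
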